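# Testing Euler Equivalence at a Dimension-Free Rate: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodness-of-fit tests built on the Euler characteristic curve address the hypothesis that the sampling density is *Euler equivalent* to a null density. In the thermodynamic limit, this means that it is a volume-preserving rearrangement of the null. We ask how small an $L^1$ departure from this composite hypothesis can be detected from $n$ observations of an $s$-Hölder density on $[0,1]^d$, $d\ge2$. Suppose that the superlevel sets of the null have volume Lipschitz in the level. For $s>\max\{d,\,3(d-1)/2\}$ we construct a test attaining the univariate rate $n^{-2s/(4s+1)}$, with no condition on the critical points of the sampling density. This rate is optimal for smooth nulls in the interior of the Hölder ball.

The threshold cannot be lowered. For $s<d$ and a large enough Hölder radius, every smooth non-uniform null has rate $n^{-s/(2s+d)+o(1)}$. For $d\le s<3(d-1)/2$, the univariate rate fails for some nulls. Our test is a theoretical construction and is not computed from the Euler characteristic curve.

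## 1 Introduction

In the one-sample goodness-of-fit (GoF) problem, $n$ independent points with unknown density $g$ are compared with a specified density $f$. In the two-sample problem, $f$ is also unknown and is observed through a second sample. For the classical hypothesis $g=f$, dimension is expensive. If $g$ is $s$-Hölder on $[0,1]^d$ and $f$ is, say, uniform, the smallest detectable $L^1$ distance is of order $n^{-2s/(4s+d)}$ [1, 12].

Dłotko, Hellmer, Stettner and Topolnicki [7] proposed to summarise the sample by its Euler characteristic curve (ECC), in order to obtain a one-dimensional problem. Their *TopoTests* address a weaker hypothesis,

$$H_0:\ g\overset{\chi}{=}f\qquad\text{vs.}\qquad H_1:\ g\overset{\chi}{\neq}f,\tag{1}$$

where $\overset{\chi}{=}$ denotes Euler equivalence.

We ask whether (1) is one-dimensional in the statistical sense. That is, can a test keep its level over all Hölder densities equivalent to $f$, and still detect alternatives at the rate of the case $d=1$? We locate the smoothness above which this is possible for every null with Lipschitz level-set volumes.

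The rest of this section gives the background and the results. Section 2 constructs and analyses the test, Section 3 proves the lower bounds, and Section 4 lists what remains open.

### 1.1 Background

#### Euler equivalence

The ECC of a finite set $X\subset\mathbb R^d$ is the function $r\mapsto\chi(\mathcal C_r(X))$, where $\mathcal C_r$ is the Čech complex. Let $X$ consist of $n$ points drawn from a bounded density $g$, and let $n$ times the volume of a ball of radius $r_n$ tend to $\lambda$. Then $n^{-1}\mathbb E\chi(\mathcal C_{r_n}(X))$ converges to a limit $\bar\chi_g(\lambda)$ [3].

We write $g\overset\chi=f$ if $\bar\chi_g=\bar\chi_f$. This is the thermodynamic-limit reading of the notion in [7], on which the power analysis there rests. By [10, Theorem 1.1], which builds on [16], it holds exactly when $f(X)$ and $g(Y)$ have the same law for $X\sim f$ and $Y\sim g$.

For densities on $[0,1]^d$ this says that $V_f=V_g$, where

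$$V_g(t)=|\{x\in[0,1]^d: g(x)>t\}|,\qquad t\in\mathbb R.$$

We measure departures from $H_0$ by

$$\Delta(f,g)=\int_{\mathbb R}|V_f-V_g|\,dt .$$

This is the $L^1$ distance from $g$ to the set of measurable rearrangements of $f$. In particular $\Delta(f,g)\le\|f-g\|_1$.

By [10, Theorem 3.1], $\bar\chi_g-\bar\chi_f$ is an integral transform of $V_g-V_f$ with an analytic kernel. Such a transform suppresses oscillations, so our test works with $V_g$ directly.

#### Separation rates

Fix $d\ge2$, $s>0$, $L>1$ and $\alpha\in(0,1/2)$. Put $m=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the largest sup norm of a derivative of order at most $m$, plus the largest $(s-m)$-Hölder seminorm of a derivative of order $m$. Let $\mathcal H$ be the set of probability densities on $[0,1]^d$ with $\|g\|_{C^s}\le L$.

For $f\in\mathcal H$, the *separation rate* $\varepsilon_n(f)$ is the infimum of those $\varepsilon$ for which some test based on $n$ observations satisfies

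$$\sup_{g\in\mathcal H,\ \Delta(f,g)=0}\mathbb P_g(\text{reject})\le\alpha,\qquad \sup_{g\in\mathcal H,\ \Delta(f,g)\ge\varepsilon}\mathbb P_g(\text{accept})\le\alpha .$$

**Assumption 1.** The function $V_f$ is Lipschitz on $\mathbb R$, with constant $A$.

This assumption concerns only the Euler class of the null. It holds for every smooth $f$ with nondegenerate critical points if $d\ge3$, and also for $d=2$ if there is no saddle. Gaussian densities restricted to the cube are examples.

#### Tools from tame geometry

We use four facts. Here $P$ is a polynomial of bounded degree and $Q$ is a cube of side $r$. Constants depend only on $d$ and on the degree or complexity bounds.

**(T1)** The set $P(\{x\in Q:|\nabla P|\le\gamma\})$ is covered by $C$ intervals of length $\gamma r$. This is Yomdin's quantitative Sard theorem [18], [19, Chapter 1].

**(T2)** For all $t$ and all $w>0$,

$$|\{x\in Q:|P-t|\le w,\ |\nabla P|\ge\gamma\}|\le Cr^{d-1}w/\gamma,$$

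$$|\{x\in Q:|P-t|\le w,\ |\nabla^2P|\ge b\}|\le Cr^{d-1}\sqrt{w/b}.$$

To see this, restrict to lines in finitely many directions. On each line, the relevant directional derivative is large on a bounded number of intervals, and there the one-variable estimates apply.

**(T3)** Let $Z\subset[0,1]^d$ be compact and semialgebraic of bounded complexity, and let $\pi_i$ forget the $i$-th coordinate. The number of grid cubes of side $a\le1$ meeting $Z$ is at most

$$C\Big(a^{-d}|Z|+a^{1-d}\sum_i|\pi_iZ|+a^{2-d}\Big).$$

This is a form of the Vitushkin entropy bound [19, Chapter 3]. For a proof, shift the grid at random. If a cube meets $Z$, then a face of least dimension meeting $Z$ contains a whole component of the intersection of $Z$ with the plane of that face. Each such intersection has boundedly many components. The three terms bound the expected numbers of grid points, grid lines and higher-dimensional grid planes meeting $Z$. Returning to the original grid costs a constant factor.

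**(T4)** Volumes in semialgebraic families of bounded sets are definable functions of the parameters in the structure $\mathbb R_{\mathrm{an,exp}}$ [6]. The same therefore holds for integrals of bounded semialgebraic functions over cubes. This structure is o-minimal [9], which has two consequences [8]. Definable choice holds. Also, the univariate functions in a definable family are piecewise monotone and $C^1$, with a uniformly bounded number of pieces.

### 1.2 Previous Work

The TopoTest of [7] is calibrated under $f$ itself, and its power is studied against a fixed alternative. The papers [10, 16] identify the hypothesis (1) but give no separation rates.

Estimation of level-set functionals has been studied in two settings. Without conditions on the gradient, Butucea, Mougeot and Tribouley [4] estimate the excess mass at the rate $(n\log n)^{-s/(2s+d)}$, following Lepski, Nemirovski and Spokoiny [13]. If the gradient of the unknown function is bounded below on the level set, Qiao [15] and Chen and Gao [5] obtain the univariate estimation rate for large $s$. Such a gradient condition is not available in (1), because it is not preserved by rearrangement.

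Smoothness limits how flat a function with a diffuse value distribution can be. This is the subject of Whitney's example [17] and of Yomdin's theory [18]. A related restriction appears in classification [2].

The quadratic test and its matching lower bound go back to Ingster [12], and the use of moment matching goes back to [13]. We know of no earlier minimax result for (1).

### 1.3 Our Contributions

Put

$$s^*(d)=\max\Big\{d,\ \frac{3(d-1)}2\Big\}.$$

**Theorem 1.1.** Let $s>s^*(d)$. There is $C=C(d,s,L,A,\alpha)$ such that every $f\in\mathcal H$ satisfying Assumption 1 has

$$\varepsilon_n(f)\le Cn^{-2s/(4s+1)}.$$

If in addition $f\in C^\infty$ and $\|f\|_{C^s}<L$, then $\varepsilon_n(f)\ge cn^{-2s/(4s+1)}$ for some $c>0$ and all large $n$.

The upper bound also holds for two samples (Section 2.2). The next two theorems show that $s^*(d)$ cannot be lowered.

**Theorem 1.2.** Let $0<s<d$, and let $f$ be any non-uniform $C^\infty$ density on $[0,1]^d$. If $L\ge L_0(f,s)$, then

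$$\varepsilon_n(f)=n^{-s/(2s+d)+o(1)}.$$

**Theorem 1.3.** Let $d\ge4$.

(a) If $d<s\le 3(d-1)/2$, every $f\in\mathcal H$ satisfying Assumption 1 has $\varepsilon_n(f)\le n^{-(2s-d+1)/(2s+d)+o(1)}$.

(b) Let $k\ge3$ be an integer with $d\le s<k(d-1)/(k-1)$, and let $\beta>(1+\frac1k)\frac{s}{2s+d}$. There is $f\in\mathcal H$, satisfying Assumption 1 for some $A$, with $\varepsilon_n(f)\ge n^{-\beta}$ for all large $n$.

For $s<3(d-1)/2$ we have $\frac{4s}{3(2s+d)}<\frac{2s}{4s+1}$. So part (b) with $k=3$ excludes the univariate rate. The exponents in (a) and (b) meet as $s$ increases to $k(d-1)/(k-1)$.

In dimensions two and three, Theorems 1.1 and 1.2 determine the exponent for all $s\ne d$, for every smooth null satisfying Assumption 1 and large $L$. The exponent is discontinuous. At $s=d$ it jumps from $1/3$ to $4/9$ in the plane, and from $1/3$ to $6/13$ in space. Below the jump, testing (1) is as hard as estimating $g$, and harder than testing $g=f$. Above the jump it is a univariate problem.

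## 2 Method

Throughout this section $s>d$, $n$ is large, and $D=d-1$. An *$r$-cell* is a closed dyadic subcube of $[0,1]^d$ of side $r$. The number $\eta>0$ is arbitrarily small and may change by a bounded factor between lines. Constants depend only on $d,s,L,A,\alpha$ and $\eta$.

Let $\Pi_r$ be the orthogonal projection onto the functions that are polynomials of degree at most $m$ on each $r$-cell. Let $T_rg$ equal, on each $r$-cell, the degree-$m$ Taylor polynomial of $g$ at the centre. For $g\in\mathcal H$ and $j\le m$,

$$\|\Pi_rg-g\|_\infty\le Cr^s,\qquad|\nabla^j(T_rg-g)|\le Cr^{s-j}.$$

### 2.1 One-sample test

We may assume that we have three independent samples of size $n$. Choose a dyadic $h\asymp(\log n/n)^{1/(2s+d)}$ and a dyadic $\ell\le h$, specified at the end of Section 2.3. Put

$$\delta=h^s,\qquad\varepsilon=\ell^s,\qquad I=[-1,L+1].$$

**Step 1: a pilot inside the null.** Let $\tilde g$ be the projection $\Pi_h$ of the empirical measure of the first sample. By Bernstein's inequality and a union bound over the cells,

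$$\|\tilde g-g\|_\infty\le C_1\delta\tag{2}$$

with probability tending to one, uniformly over $g\in\mathcal H$.

Fix a sequence that is dense, in the sup norm, in $\{p\in\mathcal H:V_p=V_f\}$. If none of its members is within $2C_1\delta$ of $\tilde g$, reject. Otherwise let $p$ be the first such member.

**Step 2: weights.** Put $q=T_hp$ and

$$\phi_t(x)=\delta^{-1}\mathbf 1\{t<q(x)\le t+\delta\}.$$

Since $|q-p|\le C\delta$ and $V_p$ is Lipschitz,

$$\int\phi_t(x)\,dx\le C,\qquad\int_I\phi_t(x)\,dt=1.\tag{3}$$

Let $\gamma(t)$ be the infimum of $|\nabla q|$ over $\{\phi_t\ne0\}$, with $\inf\emptyset=\infty$. Define

$$H=1+\min\{1/\gamma,\ \ell^{-D}\},\qquad J=\int_IH^{1/3},\qquad\frac1W=1+\frac{H^{1/3}}J+\frac E\varepsilon .$$

Here $E\ge0$ is the function, depending only on $p$, that is constructed in Proposition 2.5.

**Step 3: the statistic.** From the two remaining samples $X^{(1)},X^{(2)}$ compute

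$$Y_a(t)=\frac1n\sum_{i=1}^n(\Pi_\ell\phi_t)(X_i^{(a)})-\int p\,\Pi_\ell\phi_t,\qquad S=\int_IY_1Y_2W\,dt .$$

Reject if $S>C_2\varepsilon^2$, where $C_2$ is a large constant.

### 2.2 Two-sample test

Now $f,g\in\mathcal H$ are both unknown. The null hypothesis is that $V_f=V_g$ and that this function is $A$-Lipschitz.

In Step 1, search a dense sequence of null pairs for $(p,p')$ close to the two pilot estimates, and reject if there is none. Form $H,E,Y_a$ for the sample from $g$, and $H',E',Y_a'$ for the sample from $f$. Then use $H+H'$, $E+E'$ and $Y_a-Y_a'$ in Steps 2 and 3.

We have $V_g-V_f=(V_g-V_p)-(V_f-V_{p'})$, and the covariances of $Y_a$ and $Y_a'$ add. The proof below therefore applies to each term. For $s>s^*(d)$ and sample sizes at least $n$, the test has level $\alpha$. Its power is at least $1-\alpha$ whenever $\Delta(f,g)\ge Cn^{-2s/(4s+1)}$.

### 2.3 Power of the one-sample test

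#### Overview

The statistic $Y_a$ estimates a linearisation of $V_g-V_p$. Both its variance and the linearisation error are large near critical points of $p$. We first show that the null hypothesis forces these points to be rare. In this subsection, $p\in\mathcal H$ is any density for which $V_p$ is $A$-Lipschitz.

#### Geometry of the null

Fix $\sigma\in(d,s)$ and define

$$Z_r=\{|\nabla p|\le r^{\sigma-1}\},\qquad Z^{\flat}_\rho=\{|\nabla p|\le\rho^{s-1},\ |\nabla^2p|\le\rho^{s/3}\}.$$

**Lemma 2.1.**

(i) For $r\le\rho$, each $\rho$-cell contains at most $C(\rho/r)^{D+\eta}$ cells of side $r$ that meet $Z_r$.

(ii) If $d\ge3$ and $s>3D/2$, at most $C\rho^{-(D-1)-\eta}$ cells of side $\rho$ meet $Z^\flat_\rho$.

*Proof.* (i) Let $Q$ be a cell of side $x\ge r$, and let $P=T_xp|_Q$. Then $Z_r\cap Q$ lies in the semialgebraic set

$$Z=\{y\in Q:|\nabla P|\le Cx^{\sigma-1}\}.$$

By (T1) and $|p-P|\le Cx^s$, the set $p(Z)$ is covered by $C$ intervals of length $Cx^\sigma$. The Lipschitz property of $V_p$ gives $|Z|\le Cx^\sigma$.

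By (T3), at most $C_0(a^{-d}x^{\sigma-d}+a^{-D})$ subcells of side $ax$ meet $Z_r$. Fix a dyadic $a$ with $2C_0\le a^{-\eta}$. Once $x^{\sigma-d}\le a$, the count is at most $a^{-D-\eta}$. Iterating gives (i), since the large scales and the last incomplete step cost a constant factor.

(ii) Let $Q$ have side $x\ge\rho$, with $P$ as before. Since $s>3$, the set $Z^\flat_\rho\cap Q$ lies in

$$Z=\{y\in Q:|\nabla P|\le Cx^{s-1},\ |\nabla^2P|\le Cx^{s/3}\}.$$

By (T1), $p(Z)$ is covered by $C$ intervals of length $Cx^s$.

Fix a coordinate $i$. From each point of $Z$, a segment of length $z=x^{s/3}/2\le x/2$ in one of the directions $\pm e_i$ stays in $Q$. Along it, $p$ changes by at most

$$C(x^{s-1}z+x^{s/3}z^2+z^3)\le Cx^s.$$

The union of these segments has volume at least $z|\pi_iZ|$. By the Lipschitz property, its volume is at most $Cx^s$. Hence

$$|\pi_iZ|\le Cx^{2s/3}=o(x^D),\qquad |Z|=o(x^d)\qquad(x\to0).$$

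For fixed $a$ and small $x$, (T3) now gives at most $C_0a^{-(D-1)}$ subcells of side $ax$. We iterate as before. ∎

Define $\kappa=D/2+1/5-\eta$ if $d\ge3$ and $3D/2<s<3D/2+1/4$. In all other cases put $\kappa=s-D-\eta$. Let $s'=\min\{s,\ D+s/2\}$, and note that $s'>d$.

**Lemma 2.2.** There are numbers $M_Q$, indexed by the $h$-cells and depending only on $p$, such that $\sum_QM_Q\le Ch^\kappa$ and the following holds.

Let $g\in\mathcal H$ have $A$-Lipschitz $V_g$ and $\|g-p\|_\infty\le3C_1\delta$. Let $Q'\subset Q$ be an $r$-cell. Let $G$ be a polynomial of degree at most $m$ with $|\nabla^j(G-g)|\le Cr^{s-j}$ on $Q'$ for $j=0,1,2$. Then

$$\sup_t|\{x\in Q':|G-t|\le r^s\}|\le C(r/h)^{s'}M_Q.\tag{4}$$

*Proof.* On an $h$-cell, the Taylor polynomial of $g-p$ is bounded by $C\delta$. Equivalence of norms on polynomials gives $|\nabla^j(g-p)|\le Ch^{s-j}$. Hence

$$|\nabla^j(G-p)|\le Ch^{s-j}\quad\text{on }Q',\qquad j=1,2.\tag{5}$$

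Let $\gamma_Q=\min_Q|\nabla p|$. The Lipschitz property of $V_g$ gives (4) with $M_Q=\delta$. If $\gamma_Q\ge h^D$, then $|\nabla G|\ge\gamma_Q/2$ by (5), and (T2) gives (4) with $M_Q=\delta h^D/\gamma_Q$. So we may take

$$M_Q=\delta\min\{1,\ h^D/\gamma_Q\}.$$

To sum these numbers, take $\sigma$ close to $d$. For $\gamma\in[h^D,1]$, let $r$ be the least dyadic number with $r^{\sigma-1}\ge\gamma$. Then $h\le r\le Ch^{-\eta}\gamma^{1/D}$. By Lemma 2.1(i), the cells with $\gamma_Q\le\gamma$ have total volume at most $Ch^{-\eta}\gamma^{1/D}$. Integrating this distribution bound gives, for $0<\vartheta\le1$,

$$h^d\sum_Q\min\{\vartheta,\ h^D/\gamma_Q\}\le h^D+Ch^{1-\eta}\vartheta^{1-1/D}.\tag{6}$$

With $\vartheta=1$ we obtain $\sum_QM_Q\le Ch^{s-D-\eta}$.

It remains to treat $D\ge2$ and $s=3D/2+x$ with $0<x<1/4$. Choose a dyadic $\rho\asymp h^{1/5}$.

Consider first the cells meeting $Z^\flat_\rho$. If $r\le\rho$, the two parts of Lemma 2.1 show that those with $\gamma_Q\le\gamma$ have total volume at most $C\rho r^{1-\eta}$. If $r>\rho$, part (ii) gives the bound $C\rho^{2-\eta}$. In both cases the distribution bound improves by a factor $\rho$. These cells therefore contribute at most

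$$C\delta h^{-d}(h^D+h^{1-\eta}\rho)\le Ch^{D/2+1/5-\eta}.$$

Now let $Q$ miss $Z^\flat_\rho$. By (5), at each point of $Q'$ either $|\nabla G|\ge\rho^{s-1}/2$ or $|\nabla^2G|\ge\rho^{s/3}/2$. By (T2), the left side of (4) is at most

$$Cr^D\big(r^s\rho^{1-s}+r^{s/2}\rho^{-s/6}\big)\le C(r/h)^{s'}\delta\vartheta,\qquad\vartheta=h^{D-8s/15}=h^{D/5-8x/15}.$$

For these cells we lower $M_Q$ to $\delta\min\{\vartheta,\ h^D/\gamma_Q\}$. Since $\vartheta^{1-1/D}\le h^{1/5-x}$, inequality (6) bounds their contribution by $Ch^{D/2+1/5-\eta}$. ∎

**Lemma 2.3.** $J\le C\big(1+h^{s-D-\eta}(h^{-(s-1)/3}+\ell^{-D/3})\big)$.

*Proof.* Let $r\in[h,1]$ be dyadic, and suppose that $\gamma(t)<r^{s-1}$. Then $t$ is within $Cr^s$ of a value $p(x)$ with $|\nabla p(x)|\le Cr^{s-1}$.

For small $r$ such points $x$ lie in $Z_r$. By Lemma 2.1(i) they occupy at most $Cr^{-D-\eta}$ cells of side $r$. By (T1), each cell accounts for $C$ intervals of length $Cr^s$. Thus

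$$|\{t:\gamma(t)<r^{s-1}\}|\le Cr^{s-D-\eta}.$$

Sum over dyadic $r$, using $H\le1+1/\gamma$ where $\gamma\ge h^{s-1}$ and $H\le1+\ell^{-D}$ elsewhere. ∎

#### Linearisation

A bound on the $L^1$ norm of the linearisation error is not enough to control a quadratic statistic under $H_0$. We need a single integrable function that dominates all possible errors. The next lemma provides it.

**Lemma 2.4.** Let a bounded function $U(t,\theta)$, a function $\Phi(t,\theta)$ and a set $\Theta\subset[-C,C]^k$ range over fixed definable families. Suppose that $-U$ is the right derivative of $\Phi$ in $t$. Suppose also that for each $\theta\in\Theta$, all $\theta'$ in some neighbourhood of $\theta$, and all $t$,

$$|\Phi(t,\theta)|\le M,\qquad|\Phi(t,\theta')-\Phi(t,\theta)|\le M|\theta'-\theta|.$$

Then $\int\sup_{\theta\in\Theta}|U(t,\theta)|\,dt\le CM$. If $\Theta$ is a single point, the Lipschitz hypothesis is not needed.

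*Proof.* By (T4), choose $\theta(t)\in\Theta$ definably so that $|U(t,\theta(t))|$ is at least half the supremum. The coordinates of $\theta(t)$ and the function $\Phi(t,\theta(t))$ are piecewise monotone and $C^1$, with boundedly many pieces. Their derivatives therefore have $L^1$ norms at most $C$ and $CM$, respectively.

Right difference quotients give, outside finitely many points,

$$|U(t,\theta(t))|\le\Big|\frac{d}{dt}\Phi(t,\theta(t))\Big|+M\Big|\frac d{dt}\theta(t)\Big|.$$

Integrating proves the claim. ∎

Define the remainder

$$R_g(t)=V_g(t)-V_q(t)-\int\phi_t\,(g-q)\,dx.$$

**Proposition 2.5.** Every $g\in\mathcal H$ with $\|g-p\|_\infty\le3C_1\delta$ satisfies $\|R_g\|_1\le Ch^{s+\kappa}$. Moreover, there is a function $E$, depending only on $p$, with $\|E\|_1\le Ch^{s+\kappa}$, such that $|R_g|\le E$ almost everywhere whenever $V_g$ is also $A$-Lipschitz.

*Proof.* Put $g_0=q$ and $g_j=T_{2^{-j}h}\,g$ for $j\ge1$. Then $R_{g_0}=0$, and $R_{g_j}\to R_g$ in $L^1$.

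Let $Q'\subset Q$ be a cell of side $r=2^{-j}h$. On $Q'$, the functions $G=g_{j-1}$ and $B=g_j-g_{j-1}$ are polynomials with

$$|G-q|\le C\delta,\qquad|B|\le Cr^s.\tag{7}$$

The contribution of $Q'$ to $R_{g_j}-R_{g_{j-1}}$ is

$$U(t)=\int_{Q'}\big(\mathbf 1_{G+B>t}-\mathbf 1_{G>t}-B\phi_t\big)\,dx.$$

This function is right-continuous, and

$$\Phi(t):=\int_t^\infty U=\int_{Q'}\Big((G+B-t)_+-(G-t)_+-B\min\big\{1,(q-t)_+/\delta\big\}\Big)dx.$$

By (T4), both $U$ and $\Phi$ are definable jointly in all their parameters.

The integrand of $\Phi$ is at most $2|B|$ in absolute value, and it vanishes unless $|q-t|\le C\delta$. Applying (4) to $q$ on $Q$, with $g=p$, gives

$$|\Phi|\le Cr^sM_Q\le M:=C\delta(r/h)^{s'}M_Q.$$

The single-point case of Lemma 2.4 yields $\|U\|_1\le CM$. There are $(h/r)^d$ cells $Q'$ in $Q$, and $s'>d$. Summing over $Q'$, $j$ and $Q$ gives

$$\|R_g\|_1\le C\delta\sum_QM_Q\le Ch^{s+\kappa}.$$

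For the second claim, let $\theta$ be the coefficient vector of $((G-q)/\delta,\ B/r^s)$, after rescaling $Q'$ to the unit cube. Let $\Theta_{Q'}$ be the set of $\theta$ for which (7) and (4) hold. It is bounded and belongs to a fixed definable family. By Lemma 2.2 it contains the actual parameter whenever $V_g$ is $A$-Lipschitz. (For $j=1$ we apply that lemma to $p$.)

The integrand of $\Phi$ is $1$-Lipschitz in each of the values $G(x)$ and $B(x)$. A small change of $G$ affects it only where $|G-t|\le Cr^s$. A small change of $B$ affects it only where $|q-t|\le C\delta$. Hence, for $\theta\in\Theta_{Q'}$ and $\theta'$ near $\theta$,

$$|\Phi(t,\theta')-\Phi(t,\theta)|\le C\big(\delta(r/h)^{s'}M_Q+r^sM_Q\big)|\theta'-\theta|\le CM|\theta'-\theta|.$$

Define

$$E(t)=\sum_{j\ge1}\sum_{Q'}\sup_{\theta\in\Theta_{Q'}}|U(t,\theta)|.$$

Lemma 2.4 and the same summation give the bound on $\|E\|_1$. ∎

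#### Moments of the statistic

We will choose $\ell$ so that

$$h^{s+\kappa}\le C\varepsilon,\qquad J^3\le Cn^2\ell^{4s+1}.\tag{8}$$

Condition on the first sample. Suppose that (2) holds and that a pilot $p$ has been found. Then $\|g-p\|_\infty\le3C_1\delta$. Also $W\le1$ and $\int_I1/W\le C$.

Write $b(t)=\mathbb EY_a(t)=\int\phi_t\,\Pi_\ell(g-p)$ and $\|b\|_W^2=\int_Ib^2W$. Since $V_p=V_f$, relation (3) gives

$$\big|b-(V_g-V_f)+R_g-R_p\big|\le C\varepsilon\quad\text{on }I.\tag{9}$$

Let $\Sigma(t,t')$ be the covariance kernel of $Y_a$. For $\psi\in L^2(I)$, Jensen's inequality and (3) give

$$\operatorname{Var}\int_I Y_a\psi\le\frac Ln\Big\|\int_I\psi(t)\phi_t\,dt\Big\|_2^2\le\frac Cn\|\psi\|_2^2.\tag{10}$$

On each $\ell$-cell $Q$, we have $\int_Q\phi_t\le C\ell^DH(t)$ by (T2) and (3). Therefore

$$\Sigma(t,t)\le\frac Ln\|\Pi_\ell\phi_t\|_2^2\le\frac{C}{n\ell^d}\sum_Q\Big(\int_Q\phi_t\Big)^2\le\frac{CH(t)}{n\ell}.$$

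By duality, Cauchy–Schwarz and (10), $\int\Sigma(t,t')^2dt'\le C\Sigma(t,t)/n$. Now use $2W(t)W(t')\le W(t)^2+W(t')^2$ and $W\le JH^{-1/3}$. This gives

$$\iint W(t)W(t')\Sigma(t,t')^2\,dt\,dt'\le\frac C{n^2\ell}\int_IW^2H\le\frac{CJ^3}{n^2\ell}\le C\varepsilon^4.$$

Since $J\ge1$, condition (8) also gives $1/n\le C\varepsilon^2$. Independence of $Y_1$ and $Y_2$, together with (10) for $\psi=bW$, yields

$$\mathbb ES=\|b\|_W^2,\qquad\operatorname{Var}S\le C\varepsilon^4+C\varepsilon^2\|b\|_W^2.\tag{11}$$

#### Case $H_0$ true

On the event (2), Step 1 finds a pilot. The function $V_g=V_f$ is $A$-Lipschitz, so (9) and Proposition 2.5 give $|b|\le C\varepsilon+2E$. Since $EW\le\varepsilon$,

$$\|b\|_W^2\le C\varepsilon^2+C\varepsilon\|E\|_1\le C\varepsilon^2.$$

By (11) and Chebyshev's inequality, the conditional probability of rejection is at most $\alpha/2$ if $C_2$ is large. The test therefore has level $\alpha$ for large $n$.

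#### Case $H_0$ false

If Step 1 rejects, there is nothing to prove. Otherwise, on the event (2), relation (9), Proposition 2.5 and Cauchy–Schwarz give

$$\Delta(f,g)\le\|b\|_{L^1(I)}+C\varepsilon\le C\|b\|_W+C\varepsilon.$$

If $\Delta(f,g)\ge C_3\varepsilon$ with $C_3$ large, then $\|b\|_W/\varepsilon$ is large. By (11), the conditional probability of acceptance is at most $\alpha/2$.

Thus (8) implies $\varepsilon_n(f)\le C\ell^s$. It remains to choose $\ell$.

*Proof of the upper bound in Theorem 1.1.* Take $\ell\asymp n^{-2/(4s+1)}$, so that $n^2\ell^{4s+1}\asymp1$. Since $s>3D/2$ and $s>d$,

$$3(s-D)>s-1,\qquad\frac{3(s-D)}{2s+d}>\frac D{2s}>\frac{2D}{4s+1}.$$

Lemma 2.3 therefore gives $J\le C$, which is the second part of (8).

The first part holds as soon as

$$\kappa>\kappa_0:=\frac{(2D+1)s}{4s+1}.$$

The number $\kappa_0$ increases with $s$ and is less than $D/2+1/4$. If $s\ge3D/2+1/4$, which includes the case $d=2$, then $s-D>\kappa_0$, as needed. Otherwise

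$$\kappa_0<\frac D2+\frac{4D+1}{24D+8}<\frac D2+\frac16<\kappa.\qquad∎$$

*Proof of Theorem 1.3(a).* Take $\ell\asymp h^{2-D/s-\eta'}$, with $\eta'$ small and $\eta$ much smaller. Then $\ell\le h$, and the first part of (8) holds because $s+\kappa=2s-D-\eta$.

Moreover $n^2\ell^{4s+1}\ge c\,h^{4s-6D-D/s}$. By Lemma 2.3,

$$J^3\le C\big(1+h^{2s-3D+1-\eta}+h^{3s-5D+D^2/s-\eta}\big).$$

For $s\le3D/2$, each of the numbers $0$, $2s-3D+1$ and $3s-5D+D^2/s$ exceeds $4s-6D-D/s$. So (8) holds. Now let $\eta'\to0$. ∎

*Remark.* In Theorem 1.1, we may split the sample into blocks and take a majority vote. For $Cn^{-2s/(4s+1)}\le\varepsilon\le2$, Hoeffding's inequality then bounds both error probabilities at separation $\varepsilon$ by $\exp(-cn\varepsilon^{2+1/(2s)})$, uniformly over $\mathcal H$.

## 3 Optimality

In this section, constants may also depend on $f$ and on the fixed functions in the constructions.

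It is enough to prove lower bounds for a Poisson process with intensity $2ng$, since it contains $n$ independent observations with probability tending to one. Let $\mathcal L_\xi$ be the likelihood ratio of intensity $2n(f+\xi)$ with respect to $2nf$. Under the latter,

$$\mathbb E\,\mathcal L_\xi\mathcal L_{\xi'}=\exp\Big(2n\int\xi\xi'/f\Big).\tag{12}$$

Every smooth non-uniform density $f$ has a *flat chart*. By this we mean smooth volume-preserving coordinates on a small interior region, in which $f=x_1\ge c>0$. To obtain one, take $f$ as the first coordinate near a regular point. Then replace the second coordinate by the integral of the Jacobian along it.

### 3.1 The univariate bound

*Proof of the lower bound in Theorem 1.1.* Work in a flat chart with coordinates $(t,y)$, and let $\ell=n^{-2/(4s+1)}$. Fix a nonzero $\varphi\in C_c^\infty(0,1)$ with integral zero, and a nonzero bump function $\zeta(y)\ge0$. Take $\asymp1/\ell$ disjoint intervals $(t_j,t_j+\ell)$ and independent random signs $\omega_j$. Put

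$$\xi=c_0\ell^s\sum_j\omega_j\,\varphi\big((t-t_j)/\ell\big)\,\zeta(y).$$

For small $c_0$, the function $g=f+\xi$ lies in $\mathcal H$. Solving $t+\xi(t,y)=\tau$ for $t$ gives

$$V_g(\tau)-V_f(\tau)=\int\xi(\tau,y)\,dy+O(\ell^{2s-1}).$$

Hence $\Delta(f,g)\ge c\ell^s$.

By (12), the second moment of the averaged likelihood ratio is at most

$$\cosh\big(Cc_0^2n\ell^{2s+1}\big)^{C/\ell}\le\exp(Cc_0^4).$$

For small $c_0$, the total variation distance from the null is therefore less than $(1-2\alpha)/2$. No test can then have both errors at most $\alpha$. ∎

### 3.2 A hidden ripple

Below the threshold, the null class contains densities with many almost flat cells. On such cells we hide a ripple by displacing the level sets at random.

Write $x=(x_1,x_2,x')$. Fix $b\in C_c^\infty(0,1)$ with $b\ge0$, symmetric about $1/2$ and equal to $1$ near $1/2$. Put $\mathbf b(x')=b(x_3)\cdots b(x_d)$. For $d=2$, the integral in the next lemma has modulus $1$.

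**Lemma 3.1.** Fix $\eta>0$, and let

$$h\asymp n^{-1/(2s+d)},\qquad v\asymp h^{s+\eta},\qquad\Lambda=h^{-\eta}.$$

Let $f_n\overset\chi=f$ with $\sup_n\|f_n\|_{C^s}<L$. Suppose that, in fixed smooth volume-preserving coordinates, there are $N$ disjoint cubes $a_j+h[0,1]^d$ on which $f_n\ge c>0$ and

$$f_n(a_j+hx)=t_j+vx_1+\psi(x'),$$

where $\psi$ may depend on $n$ but not on $j$. Then, for large $n$,

$$\varepsilon_n(f)\ge cNh^dv\Lambda^{-s-2}\Big|\int e^{i\Lambda\psi/v}\,\mathbf b\,dx'\Big|.$$

*Proof.* **The model perturbation.** Let $b_1,b_2\in C_c^\infty(0,1)$ be nonzero, nonnegative translates of each other with disjoint supports. Put $k_a(x)=b(x_1)b_a(x_2)\mathbf b(x')$ for $a=1,2$. Choose $\varphi\in C_c^\infty((0,1)^d)$ equal to $0$ near $\operatorname{supp}k_1$, equal to $1$ near $\operatorname{supp}k_2$, and with $\int\varphi\,dx_2\equiv0$. Define

$$\zeta_\pm=\theta\varphi+\Lambda^{-s-2}(k_1\pm k_2)\sin\big(\Lambda(x_1-\tfrac12)\big).$$

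Let $|\theta|\le\theta_0$, with $\theta_0$ small and $\Lambda$ large. Then $x\mapsto x+\zeta_\pm(x)e_1$ is a diffeomorphism of the cube. Write the first coordinate of its inverse as $x_1+\xi^\theta_\pm(x)$. The functions $\xi^\theta_\pm$ have compact support in the open cube and are uniformly bounded in $C^s$.

For fixed $x'$ and $\tau\in[0,1]$, the set $\{x_1+\xi_\pm^\theta>\tau\}$ has area

$$1-\tau-\int\zeta_\pm(\tau,x_2,x')\,dx_2.\tag{13}$$

For the minus sign the integral vanishes, so the value distribution on every slice is unchanged. For the plus sign the integral equals

$$c\Lambda^{-s-2}\,b(\tau)\,\mathbf b(x')\sin\big(\Lambda(\tau-\tfrac12)\big).$$

This is odd about $\tau=1/2$. Hence $\int\xi^\theta_\pm=0$ for both signs.

**The two priors.** Keep at least $N/6$ cubes whose phases $\Lambda t_j/v$ lie in one arc of length $\pi/3$. Draw independent $\theta_j$ from a fixed smooth density with compact support in $(-\theta_0,\theta_0)$. Obtain $g_\pm$ from $f_n$ by adding $v\,\xi_\pm^{\theta_j}((\cdot-a_j)/h)$ on each kept cube.

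Since $vh^{-s}\to0$, both $g_\pm$ lie in $\mathcal H$. By (13), $g_-\overset\chi=f$. For $g_+$ we use

$$\Delta(f,g_+)\ge\Big|\int(V_{g_+}-V_f)\,e^{i\Lambda t/v}\,dt\Big|.$$

By (13), the right side equals

$$ch^dv\Lambda^{-s-2}\,\Big|\sum_je^{i\Lambda t_j/v}\Big|\cdot\Big|\int b(\tau)\sin\big(\Lambda(\tau-\tfrac12)\big)e^{i\Lambda\tau}d\tau\Big|\cdot\Big|\int e^{i\Lambda\psi/v}\mathbf b\,dx'\Big|.$$

The first modulus is at least $cN$, and the second tends to $\frac12\int b$. So $g_+$ has the claimed separation. It remains to show that the two priors cannot be distinguished.

**Moment matching.** We claim that

$$\xi_+^\theta(x)=\Xi(x,\theta,\Lambda\theta),\qquad\xi_-^\theta(x)=\Xi(x,\theta,\Lambda\theta+\pi).$$

Here $\Xi(x,\theta,\omega)$ is smooth in $(\theta,\omega)$ and $2\pi$-periodic in $\omega$, and each of its $\theta$-derivatives is bounded uniformly in $x,\omega,\Lambda$.

The displacement $\zeta_\pm$ is small, so there are three cases. Near $\operatorname{supp}k_1$, the perturbation depends neither on $\theta$ nor on the sign. Away from both supports, it is determined by $\theta\varphi$ alone. Near $\operatorname{supp}k_2$, we have $\Xi=-\theta-z/\Lambda$, where

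$$z=\Lambda^{-s-1}k_2(x_1-\theta-z/\Lambda,\,x_2,x')\,\sin\big(\Lambda(x_1-\tfrac12)-\omega-z\big).$$

The right side is a contraction in $z$, with uniformly bounded derivatives in $(z,\theta,\omega)$. The implicit function theorem proves the claim.

Multiply $k$ values of $\Xi$ by the density of $\theta$, and expand in a Fourier series in $\omega$. The zeroth mode contributes equally to both signs. Integration by parts in $\theta$ shows that mode $l\ne0$ contributes $O((|l|\Lambda)^{-K})$, for every $K$. Consequently

$$e_k:=\big\|\mathbb E(\xi_+^\theta)^{\otimes k}-\mathbb E(\xi_-^\theta)^{\otimes k}\big\|_\infty\le C_{k,K}\Lambda^{-K}.$$

Trivially, also $e_k\le2C^k$.

Let $\bar{\mathcal L}_\pm$ be the averaged likelihood ratios on one cube, relative to intensity $2nf_n$. Expanding the exponential in (12) gives

$$\mathbb E(\bar{\mathcal L}_+-\bar{\mathcal L}_-)^2\le\sum_{k\ge1}\frac{(Cnh^dv^2)^k}{k!}\,e_k^2.$$

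Since $nh^dv^2\asymp h^{2\eta}$, this is smaller than any power of $h$. The cubes are independent, and there are at most $h^{-d}$ of them. So the total variation distance between the two mixtures tends to zero. ∎

### 3.3 Nulls with many flat cells

We use a self-similar construction in the spirit of Whitney [17]. A *generator* with exponent $\nu>s$ and ratio $r<1$ is a smooth function $\Gamma$ from a unit cube to $[0,1]$ with two properties:

- it equals $x_1$ near the boundary;
- on each of $N_0$ disjoint interior cubes of side $r$, it has the form $\Gamma(a_j+rx)=t_j+r^\nu x_1$.

Suppose that a function equals $t+vx_1$ in the rescaled coordinates of a cube of side $h$. To *refine* the cube is to replace it there by $t+v\Gamma(x)$. This creates $N_0$ cubes of the same kind, with parameters $(rh,r^\nu v)$.

Refining any number of disjoint cubes with parameters $(h,v)$ changes the function by at most $C_\Gamma vh^{-s}$ in $C^s$. Since $\nu>s$, these increments decrease geometrically in successive rounds.

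We obtain generators as first coordinates of diffeomorphisms. In dimension at least two, take disjoint closed cubes and equally many disjoint closed boxes in the open unit cube, all parallel to the axes. The increasing coordinatewise affine maps between them extend to a diffeomorphism that is the identity near the boundary. Indeed, one can shrink slightly enlarged cubes, move them one at a time, and expand them. Isotopy extension [11, Chapter 8] then applies.

If the affine maps preserve volume, the extension can be made volume-preserving. Its Jacobian minus one has integral zero and compact support in the connected complement of the cubes. Moser's argument [14] corrects it by a diffeomorphism supported there.

*Proof of Theorem 1.2.* For the upper bound, the projection estimator with $h\asymp n^{-1/(2s+d)}$ satisfies $\mathbb E\|\tilde g-g\|_1\le Ch^s$. Since $|\Delta(f,\tilde g)-\Delta(f,g)|\le\|\tilde g-g\|_1$, thresholding $\Delta(f,\tilde g)$ gives $\varepsilon_n(f)\le Cn^{-s/(2s+d)}$.

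For the lower bound, let $s<\nu<d$. Consider boxes with first side $r^\nu$ and other sides $r^{(d-\nu)/(d-1)}$. They have volume $r^d$, and all their sides tend to zero with $r$. For small $r$ we can therefore place $N_0\ge c_dr^{-d}$ disjoint such boxes, and as many disjoint cubes of side $r$.

The volume-preserving extension gives a generator with the same value distribution as $x_1$. Refining with it preserves the Euler class.

Start with one cube in a flat chart of $f$. First perform $m_0$ rounds with a fixed generator of exponent $(s+d)/2$. The total change in $C^s$ is bounded by a constant $C_0(f,s)$, independent of $m_0$. Moreover $vh^{-s}\to0$ as $m_0\to\infty$.

Given a small $\eta>0$, take a second generator with exponent $s+\eta$, and with $r$ so small that $N_0\ge r^{-d+\eta}$. If $m_0$ is large, all further rounds with this generator change the norm by at most $1/2$ in total. Put $L_0=\|f\|_{C^s}+C_0+1$, which does not depend on $\eta$.

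Stop when $h\asymp n^{-1/(2s+d)}$. Lemma 3.1 applies with $\psi=0$ and $N\ge ch^{-d+\eta}$, and gives $\varepsilon_n(f)\ge ch^{s+O(\eta)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 1.3(b).* Put $D=d-1$ and $\nu=s+\eta$, with $\eta$ so small that $D/\nu>1-1/k$.

On $[0,1]^D$ take a generator $\Gamma$ with $2N_1$ cubes, where $N_1\ge r^{-D+\eta}$. Since $\nu>D$, for small $r$ the target boxes can be chosen so that the intervals $[t_j,t_j+r^\nu]$ are pairwise disjoint. We do not require volume preservation here. As a coordinate of a diffeomorphism, $\Gamma$ has no critical points.

Refine $N_1$ of the cubes and leave the others unchanged. Repeat this indefinitely inside the refined cubes. The limit is a function $\Psi\in C^s([0,1]^D)$ with values in $[0,1]$. On each refined cube it is a rescaled copy of itself, and elsewhere it equals $\Gamma$.

Let $\mu(w)=\sup_t|\{t\le\Psi\le t+w\}|$. If $w$ is smaller than the gaps between the intervals above, then

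$$\mu(w)\le Cw+r^D\mu(w/r^\nu).$$

Iterating, and using $\nu>D$, gives $\mu(w)\le Cw^{D/\nu}$.

For uniform $x_d$, the variable $(x_d-\frac12)^k$ has density at most $C|t|^{1/k-1}$. So the value distribution of $\Psi(x_1,\dots,x_D)+(x_d-\frac12)^k$ has density at most

$$C\int|t-\Psi(y)|^{1/k-1}\,dy.$$

This is bounded in $t$ because $D/\nu>1-1/k$.

Now define

$$f=1+c_0\big(\Psi+(x_d-\tfrac12)^k-c_1\big).$$

Choose $c_1$ so that $\int f=1$. Choose $c_0>0$ so small that $f\ge1/2$ and $\|f\|_{C^s}<L$. Then $f\in\mathcal H$ satisfies Assumption 1.

At generation $j$ there are $N_1^j\ge h^{-D+\eta}$ unrefined cubes of side $h=r^j$. Choose $j$ with $h\asymp n^{-1/(2s+d)}$, and multiply these cubes by the interval $|x_d-\frac12|\le h/2$. Lemma 3.1 applies with $f_n=f$, $v=c_0h^\nu$ and $\psi=c_0h^k(x_d-\frac12)^k$.

The hypotheses imply $k<s$, so $\Lambda h^k/v\to\infty$. By stationary phase, the integral in Lemma 3.1 has modulus of order $(\Lambda h^k/v)^{-1/k}$. Hence

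$$\varepsilon_n(f)\ge c\,h^\eta\,v^{1+1/k}\Lambda^{-s-2-1/k}=h^{s(1+1/k)+O(\eta)}.$$

For small $\eta$ and large $n$ this exceeds $n^{-\beta}$. ∎

## 4 Discussion

Under Assumption 1, passing from equality to Euler equivalence removes the dimension from the testing exponent when $s>\max\{d,3(d-1)/2\}$. The two terms of the threshold have different sources. Below $d$, a smooth non-uniform density can be rearranged to be almost flat on a large set. Below $3(d-1)/2$, a density can have a cubic inflection along a hypersurface and be almost flat on much of it, while its level-set volumes stay Lipschitz. Above both values, the null hypothesis itself rules out these configurations.

Several questions remain open. We have not determined the rate at $s=s^*(d)$. For $d\ge4$ and $d\le s<3(d-1)/2$ we have only bounds on the worst-case exponent, and a particular smooth null may have a faster rate there.

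The test also has practical limits. It requires $s$, $L$ and $A$ to be known, its constants depend on $d$, and we make no claim that the search for the pilot is computationally efficient. Whether an efficiently computable topological summary attains the rate of Theorem 1.1 is open.
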